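# A Short Proof of the Boosting Bound for Ranking Refinement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the main theorem of Jin, Valizadegan and Li on **ranking refinement**, which bounds the product of two exponential ranking errors during boosting. We derive it from one identity: in each iteration, the relative changes of the two errors add up to exactly $-(\sqrt{\mu}-\sqrt{\nu})^2$, where $\mu$ and $\nu$ are the weights of the pairs that the new classifier supports and contradicts. The theorem then follows from $1+x\le e^x$. The proof takes a few lines, needs no lemma, and avoids an incorrect step in the published argument. The identity also gives a stronger bound, which is attained on two instances.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory.

**Keywords:** Ranking Refinement, Boosting, Exponential Loss.

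## 1. INTRODUCTION

A ranking function often has to be learned from two unreliable sources: an existing ranker and a few user judgments. Jin, Valizadegan and Li [1] assign an exponential error to each source and minimize the product of the two errors by boosting. They call the method **Multiplicative Ranking Refinement (MRR)**. Their main result [1, Theorem 2] bounds this product after any number of iterations.

The published proof first bounds the logarithm of the ratio of successive objectives by $-2$ plus a sum over all pairs of instances. Two tasks then remain:

**Tied pairs** The sum includes the pairs on which the new classifier is tied, although the update does not affect them. The published proof omits these terms, and one of its intermediate inequalities is false as a result.

**Total weight** The constant $-2$ must be removed by comparing it with the total weight of the pairs.

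In this paper, we compute the *changes* of the two errors exactly before estimating anything. Neither task then arises, because a tied pair contributes no change and no constant is introduced. We obtain the theorem with its original constants, for arbitrary binary classifiers and arbitrary nonnegative encodings of the two sources.

## 2. RELATED WORK

The ingredients of our proof are classical. Schapire and Singer [2] analyzed a single exponential loss with weak hypotheses that may abstain. They obtained the step size $\frac12\log(W_+/W_-)$ and the normalizer $W_0+2\sqrt{W_+W_-}$, where $W_+$, $W_-$ and $W_0$ are the weights of correct answers, wrong answers and abstentions. RankBoost [3] applies this calculation to pairs. Collins, Schapire and Singer [4] work with differences of losses. Using $\log(1+x)\le x$ in the logistic case, they bound the decrease from below by terms of the form $(\sqrt{W_+}-\sqrt{W_-})^2$. We take the idea of working with differences from them.

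For the product objective, the only earlier proof that we know is in [1, Appendices B and C]. Like that proof, ours treats one iteration at a time and uses the tangent inequality for the exponential or, equivalently, the logarithm. Our contribution is to replace the rest of the argument by one identity. It simplifies an already elementary proof and does not introduce a new boosting technique. No result of [1–4] is assumed below.

## 3. RANKING REFINEMENT

### 3.1 Problem Definition

We are given instances $\mathbf{x}_1,\ldots,\mathbf{x}_n$, their scores $g_1,\ldots,g_n$ under a base ranker, and a set $\mathcal{O}$ of preferences $\mathbf{x}_i\succ\mathbf{x}_j$. The task is to find a real-valued ranking function $F$ that agrees with both sources. We write $F_i=F(\mathbf{x}_i)$, and likewise for other functions. Sums over $i,j$ run over all $n^2$ ordered pairs.

### 3.2 Encoding Ranking Information

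In [1], the sources are represented by the matrices

$$
W_{i,j}=\frac{e^{\lambda g_i}}{e^{\lambda g_i}+e^{\lambda g_j}},
\qquad
T_{i,j}=\begin{cases}1-\eta/2 & (\mathbf{x}_i\succ\mathbf{x}_j)\in\mathcal{O}\\ \eta/2 & \text{otherwise,}\end{cases}
\tag{1}
$$

with $\lambda\ge0$ and $\eta\in[0,1]$. We assume only that $W$ and $T$ are nonzero matrices with nonnegative entries.

### 3.3 Objective Function

The two errors and the MRR objective are

$$
E_w=\sum_{i,j}W_{i,j}e^{F_j-F_i},\qquad
E_t=\sum_{i,j}T_{i,j}e^{F_j-F_i},\qquad
L_p=E_wE_t.
\tag{2}
$$

The weight of a pair is the sum of its shares of the two errors:

$$
\gamma_{i,j}=\frac{W_{i,j}e^{F_j-F_i}}{E_w}+\frac{T_{i,j}e^{F_j-F_i}}{E_t}.
\tag{3}
$$

### 3.4 Boosting Algorithm and Its Bound

Algorithm 1 restates the procedure of [1].

> **Algorithm 1** Boosting for MRR
>
> Start from $F=0$ and repeat the following steps.
>
> 1. Compute $\gamma_{i,j}$ by (3), and set $w_i=\sum_j(\gamma_{i,j}-\gamma_{j,i})$.
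> 2. Train a classifier $f$ with values in $\{0,1\}$, aiming to maximize $\theta=\sum_i w_if_i$.
> 3. Set
> $$\mu=\sum_{i,j:\,f_i>f_j}\gamma_{i,j},\qquad \nu=\sum_{i,j:\,f_i<f_j}\gamma_{i,j},\qquad \alpha=\frac12\log\frac{\mu}{\nu}.$$
> 4. Stop if $\alpha\le0$. Otherwise replace $F$ by $F+\alpha f$.

An iteration is counted once its update has been made. We write $\mu_k,\nu_k,\theta_k$ for the values in the $k$th iteration, and $L_p^K$ for the objective after $K$ iterations. The following is the main theorem of [1], numbered Theorem 2 there.

**THEOREM 1.** *For any choice of binary classifiers in Algorithm 1,*

$$
L_p^K\le\Big(\sum_{i,j}T_{i,j}\Big)\Big(\sum_{i,j}W_{i,j}\Big)
\exp\Big(-\sum_{k=1}^K(\sqrt{\mu_k}-\sqrt{\nu_k})^2\Big).
\tag{4}
$$

To see the reason, hold the denominators in (3) fixed. The update then turns each of the weights $\mu$ and $\nu$ into $\sqrt{\mu\nu}$ and changes nothing else. The net change, $-(\sqrt\mu-\sqrt\nu)^2$, is the sum of the relative changes of $E_w$ and $E_t$. The complete proof is in Appendix A.

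Two further bounds follow with little extra work. Neither is needed for Theorem 1.

**THEOREM 2.** *Let $\Delta_k=(\sqrt{\mu_k}-\sqrt{\nu_k})^2$. In the setting of Theorem 1,*

$$
L_p^K\;\le\; L_p^0\prod_{k=1}^K\Big(1-\frac{\Delta_k}{2}\Big)^2
\;\le\; L_p^0\exp\Big(-\sum_{k=1}^K\Delta_k\Big)
\;\le\; L_p^0\exp\Big(-\frac14\sum_{k=1}^K\theta_k^2\Big).
\tag{5}
$$

The proof is in Appendix B. The first bound strengthens (4). The last one justifies maximizing $\theta$ in Step 2. It replaces [1, Theorem 3], which claims the exponent $-\sum_k\theta_k$ and is refuted in the next section.

## 4. AN EXAMPLE

We use one exact computation (1) to show that the first bound in (5) can be attained, and (2) to compare our argument with the published one.

### 4.1 Setup

In (1), take $n=2$, $\mathcal{O}=\{\mathbf{x}_1\succ\mathbf{x}_2\}$, $\lambda(g_1-g_2)=\log(19/4)$ and $\eta=7/16$. At $F=0$,

$$
\frac{W}{E_w}=\frac1{92}\begin{pmatrix}23&38\\8&23\end{pmatrix},
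\qquad
\frac{T}{E_t}=\frac1{92}\begin{pmatrix}14&50\\14&14\end{pmatrix}.
$$

The classifier $(f_1,f_2)=(1,0)$ maximizes $\theta$. It gives $\mu=44/46$, $\nu=11/46$, $\alpha=\log2$, $\theta=33/46$ and $\Delta_1=11/46$.

### 4.2 Tightness

The update halves the $(1,2)$ terms and doubles the $(2,1)$ terms. Each error is therefore multiplied by $81/92$, and

$$
L_p^1/L_p^0=(81/92)^2=(1-\Delta_1/2)^2\approx0.775.
$$

Thus the first bound in (5) holds with equality. Theorem 1 bounds the same ratio by $e^{-11/46}\approx0.787$.

### 4.3 Comparison with the Published Proof

Appendix C of [1] asserts that the logarithm of this ratio is at most $-2+2\sqrt{\mu\nu}$, and then weakens the bound using $\mu+\nu\le2$. In the example, the assertion would bound the ratio by $e^{-24/23}\approx0.352$, so it is false. The missing term is the weight $\tau$ of the tied pairs, which here are the diagonal pairs.

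That proof can be repaired by carrying $\tau$ through the calculation and cancelling it with $\mu+\nu+\tau=2$. Our proof reaches the same bound without the preliminary lemma, the quantity $\tau$, or the value of the total weight.

Similarly, [1, Theorem 3] would bound the ratio by $e^{-33/46}\approx0.488$. In this case the statement itself is false, because its proof applies $\theta_k\ge\Delta_k$ in the wrong direction.

## 5. CONCLUSION

The main bound for MRR follows from an exact formula for the sum of the relative changes of its two errors, together with $1+x\le e^x$. The same formula yields an attainable bound for each iteration and a corrected guarantee in terms of the training criterion $\theta$.

## APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Suppose an iteration multiplies $E_w$ by $1+r$ and $E_t$ by $1+s$. It multiplies the $(i,j)$ term of each error by $e^{\alpha(f_j-f_i)}$, which equals $\sqrt{\nu/\mu}$ if $f_i>f_j$, equals $\sqrt{\mu/\nu}$ if $f_i<f_j$, and equals $1$ otherwise. By (2) and (3),

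$$
r+s=\sum_{i,j}\gamma_{i,j}\big(e^{\alpha(f_j-f_i)}-1\big)
=(\sqrt{\mu\nu}-\mu)+(\sqrt{\mu\nu}-\nu)
=-(\sqrt\mu-\sqrt\nu)^2.
\tag{6}
$$

Since $0\le1+r\le e^r$ and $0\le1+s\le e^s$, the iteration multiplies $L_p$ by

$$
(1+r)(1+s)\le e^{r+s}=e^{-(\sqrt\mu-\sqrt\nu)^2}.
$$

The objective starts at $L_p^0=(\sum_{i,j}T_{i,j})(\sum_{i,j}W_{i,j})$, so (4) follows. □

**Remark:** The step $\alpha$ is a real number exactly when $\mu,\nu>0$. Under (1) with finite $\lambda$ or positive $\eta$, this holds for every classifier that is not constant on the instances. The proof also covers the degenerate updates, if one wishes to allow them. If $\mu=\nu=0$, any step leaves the errors unchanged. If $\nu=0<\mu$, the limit $\alpha\to\infty$ deletes the terms with $f_i>f_j$ and changes no other term, so $r+s=-\mu$. In both cases $r+s=-(\sqrt\mu-\sqrt\nu)^2$, as required.

## B. PROOF OF THEOREM 2

PROOF. It suffices to compare the factors for one iteration. By (6),

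$$
(1+r)(1+s)=\Big(1-\frac\Delta2\Big)^2-\Big(\frac{r-s}{2}\Big)^2,
$$

which gives the first inequality. Since $r,s\ge-1$, we have $0\le1-\Delta/2\le e^{-\Delta/2}$, which gives the second.

For the third, note that $\theta=\sum_{i,j}\gamma_{i,j}(f_i-f_j)=\mu-\nu$ and $\mu+\nu\le\sum_{i,j}\gamma_{i,j}=2$. Hence

$$
\theta^2=\Delta\,(\sqrt\mu+\sqrt\nu)^2\le2\Delta\,(\mu+\nu)\le4\Delta. \qquad\square
$$
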